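\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conj}{conj}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Morse Index as the Price of Acceleration:\\ Conjugate Points and Optimal Rates of Linear-Span Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On quadratic losses, solutions of Nesterov's ODE develop conjugate points, which makes them saddles of the Bregman action. We show that conjugate points are necessary for acceleration, and we determine how much they buy. We define them for every first-order method that stays in the span of its past gradients, with any memory and any real coefficients. Suppose that the iterations split into windows of lengths $n_1,\dots,n_M$ without conjugate points. In high dimension, the best worst-case error on $\beta$-smooth convex losses with initial distance $R$ is then of order $\beta R^2/(\sum_i\sqrt{n_i})^2$. A corresponding law holds for strongly convex losses with large condition number. For discrete actions with isotropic kinetic energy, it follows that $N$ steps with Morse index $m$ leave a worst-case error $\Omega(\beta R^2/(N(m+1)))$. In particular, least-action paths do not accelerate. For the Euclidean action on quadratics we find the sharp constant: as $m\to\infty$, the optimal error is $(1+o(1))\beta R^2/(8m(2N-m))$.
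\end{abstract}

\section{Introduction}
We consider the problem of finding
\begin{equation*}\tag{P}
x^*\in\argmin_{x\in\R^d}f(x),
\end{equation*}
where $f$ is convex with $\beta$-Lipschitz gradient. Methods start at $x_0=0$. We write $\mathcal F(\beta,R)$ for the set of such losses, in any dimension, that have a minimizer of norm at most $R$, and $f^*$ for the minimum value.

\paragraph{Acceleration and the action.}
After $N$ steps, gradient descent has error $O(\beta R^2/N)$. Nesterov's method has error $O(\beta R^2/N^2)$ \cite{Nes83}, which is optimal in high dimension \cite{NY83}. Its continuous-time limit $\ddot X+\frac3t\dot X+\nabla f(X)=0$ \cite{SBC16} is the Euler--Lagrange equation of a Bregman Lagrangian \cite{WWJ16},
\begin{equation}\label{eq:bregman}
w(t)\,D_\psi\big(X+\ell(t)\dot X,\,X\big)-b(t)f(X).
\end{equation}
Here $D_\psi(z,x)=\psi(z)-\psi(x)-\langle\nabla\psi(x),z-x\rangle$, and $w,\ell,b$ are positive. This raised the hope that acceleration follows from a principle of least action \cite{Jor18}.

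\paragraph{Nesterov's path as a saddle.}
Zhang, Orvieto and Daneshmand \cite{ZOD21} showed that on quadratics the path has a conjugate point on every time interval longer than $\sqrt{40/\beta}$, so that it does not minimize the action there. With constant damping, minimality on all intervals holds only in the overdamped regime, which is slow. Morteza and Wright \cite{MW26} studied the losses $\|x\|^p/p$, $p\ge2$, and found that nonconstant paths are eventually locally minimizing only for $p=4$.

\paragraph{Is the saddle necessary?}
The authors of \cite{ZOD21} suggest that minimality and acceleration are incompatible, and ask whether a different functional could do better. Their evidence concerns two ODEs. It leaves open whether another damping, kinetic energy, discretization or memory structure could accelerate with few conjugate points, or with none. Continuous time is a poor setting for this question, since a change of clock produces any rate \cite{WWJ16}. We therefore count gradient evaluations.

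\paragraph{Existing lower bounds.}
The classical bounds \cite{NY83,Nes18,GN15,Dro17,DT22} apply to all methods and say nothing about the structure of the fast ones. Structural bounds are known for particular families: gradient descent with short steps \cite{DVR22} or predetermined steps \cite{MC26}, averaged and extrapolated gradient descent \cite{LG24}, and the heavy ball \cite{GTD23,MZ26}. We know of no published bound that relates conjugate points, or the Morse index, to oracle complexity.

\paragraph{Our contributions.}
\begin{enumerate}
\item In Sec.~\ref{sec:convex} we determine, up to absolute constants, the best rate on $\mathcal F(\beta,R)$ that a linear-span method can have for every prescribed pattern of conjugate points (Thm.~\ref{thm:main}). The lower bound uses one explicit loss per pattern. It holds even if the coefficients are chosen with full knowledge of that loss. It follows that Nesterov's rate requires $\Omega(N)$ successive conjugate points.
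\item In Sec.~\ref{sec:strong} we do the same for the exponent of linear convergence on strongly convex losses with condition number at least $785$ (Thm.~\ref{thm:strong}).
\item In Sec.~\ref{sec:action} we return to the action. For discrete actions with isotropic kinetic energy satisfying Legendre's condition, the worst-case speed-up over gradient descent is at most a constant times the Morse index plus one (Thm.~\ref{thm:morse}). For the Euclidean action on quadratics we obtain the asymptotically exact relation between index and error (Thm.~\ref{thm:sharp}).
\end{enumerate}

\section{Background on Jacobi fields in discrete time}\label{sec:background}

\paragraph{Runs.}
A \emph{run} on $f$ is a sequence $x_0,\dots,x_N$ together with a strictly lower triangular real matrix $H=(h_{kj})_{0\le j,k\le N}$ such that
\begin{equation}\label{eq:run}
x_k=-\sum_{j<k}h_{kj}\nabla f(x_j).
\end{equation}
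The points $x_0,\dots,x_{N-1}$ are the queries and $x_N$ is the output. A \emph{fixed-step method} uses the same $H$ for all $f$. In general we allow $H$ to depend on $f$ in any way, so every linear-span method produces runs.

\paragraph{Jacobi fields.}
In \cite{ZOD21}, conjugate points are the zeros of solutions to Jacobi's equation. For the loss $\beta x^2/2$, this equation is the optimizer's own ODE, started at zero with a nonzero velocity. The same experiment makes sense for any $H$. Apply \eqref{eq:run} to $\beta x^2/2$, and subtract $1$ from the gradient at time $j$. The response $\xi$ solves $\xi=-H(\beta\xi-e_j)$, so it is column $j$ of
\[
G=(I+\beta H)^{-1}H .
\]
We call this column the \emph{Jacobi field} issued at time $j$. It vanishes up to time $j$.

\paragraph{Conjugate points.}
A time $k>j$ is \emph{conjugate} to $j$ if $G_{kj}<0$. A \emph{window} is a set of consecutive times. It is \emph{disconjugate} if it contains no conjugate pair. Every subwindow of a disconjugate window is disconjugate, and so is every singleton.

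Let $\conj(H)$ be the largest number of conjugate pairs with $j_1<k_1\le j_2<k_2\le\cdots$ among the query times. These times can be partitioned into at most $\conj(H)+1$ disconjugate windows. Indeed, extend each window as far as possible. Each new window then starts at a time conjugate to a time in the preceding one. Conversely, a partition into $M$ disconjugate windows gives $\conj(H)\le M-1$, since each pair must be separated by a cut.

\paragraph{Examples.}
Let $Tx=x-\nabla f(x)/\beta$. If each iterate is a convex combination of earlier iterates and their images under $T$, then $G\ge0$ and there are no conjugate points. This covers gradient descent with steps in $[0,1/\beta]$, and the Mann and Halpern iterations for $T$. The queries of Nesterov's method satisfy $x_{k+1}=(1+\theta_k)Tx_k-\theta_kTx_{k-1}$. Hence $G_{j+2,j}=-\theta_{j+1}/\beta$, and $j+2$ is conjugate to $j$ whenever $\theta_{j+1}>0$.

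The next identity is familiar from the theory of strong-stability-preserving integrators \cite{Kra91,Spi07}.

\begin{lemma}[Disconjugate windows are free of subtraction]\label{lem:positive}
Let $W$ be a disconjugate window of a run. For each $k\in W$,
\[
x_k=y_k+\sum_{j\in W,\ j<k}\beta G_{kj}\,Tx_j ,
\]
where $y_k$ lies in the span of the gradients evaluated before $W$, and all $G_{kj}$ in the sum are nonnegative.
\end{lemma}
\begin{proof}
Let $H_W$ be the diagonal block of $H$ on $W$. Substitute $\nabla f(x_j)=\beta(x_j-Tx_j)$ in \eqref{eq:run} for $j\in W$. This gives $(I+\beta H_W)x_W=\tilde y+\beta H_W(Tx)_W$, where the entries of $\tilde y$ lie in the stated span. By triangularity, $(I+\beta H_W)^{-1}H_W$ is the diagonal block of $G$ on $W$.
\end{proof}

Disconjugacy thus leaves much freedom. The points $y_k$ are unrestricted within the earlier span, and the nonnegative weights may be arbitrarily large.

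\section{Analysis of linear-span methods on convex losses}\label{sec:convex}
We build the hard loss in Sec.~\ref{sec:hard} and a matching method in Sec.~\ref{sec:method}, and combine them in Sec.~\ref{sec:law}. Both constructions include a strong convexity parameter, for use in Sec.~\ref{sec:strong}. In proofs we take $\beta=1$. The general case follows from the rescaling $f\mapsto\beta\rho^2f(\cdot/\rho)$, $H\mapsto H/\beta$, which preserves conjugate points.

\subsection{A loss that reveals two coordinates per disconjugate window}\label{sec:hard}
As in \cite{GN15}, we smooth a maximum of simple pieces, and the re-centred quadratics below are in the spirit of \cite{DT22}. The new ingredient is a pair of pieces that confines the run to a cone. No nonnegative combination, however large, can leave this cone.

Fix $\nu\ge0$, positive integers $n_1,\dots,n_M$, and positive numbers $\sigma_i,r_i,c_1$. Write points of $\R^{2M}$ as $x=(u_1,v_1,\dots,u_M,v_M)$, and let $E_i$ be the span of the first $i$ pairs of coordinates. Put $x^*=(r_1,2r_1,\dots,r_M,2r_M)$, and let $x^*_{<i}$ be its projection on $E_{i-1}$. Define
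\begin{align}
c_{i+1}&=c_i-4n_i\sigma_i^2-\tfrac52\nu r_i^2,\label{eq:c}\\
A_i(x)&=\tfrac\nu2\|x-x^*_{<i}\|^2+c_i-\sigma_iu_i,\nonumber\\
B_i(x)&=\tfrac\nu2\|x-x^*_{<i}\|^2+c_i-4n_i\sigma_i^2+\sigma_i(u_i-v_i).\nonumber
\end{align}
Let $F$ be the maximum of $\frac\nu2\|x-x^*\|^2$ and all the $A_i$ and $B_i$. The loss is its Moreau envelope,
\[
f(x)=\min_p\ F(p)+\tfrac12\|p-x\|^2 .
\]
Since $F$ is $\nu$-strongly convex, $f$ is $1$-smooth and $\frac{\nu}{1+\nu}$-strongly convex, and $T=\prox_F$.

\begin{lemma}[Confinement]\label{lem:hard}
Assume that $c_{M+1}\ge0$ and that
\begin{equation}\label{eq:cond}
\sigma_ir_i\ge c_i+\tfrac\nu2\|x^*-x^*_{<i}\|^2\qquad(1\le i\le M).
\end{equation}
Then $f(x^*)=f^*=0$ and $f(0)\le c_1$. Suppose that the times $0,\dots,N$ of a run on $f$ split into consecutive disconjugate windows $W_1,\dots,W_M$, possibly empty, with $|W_i|\le n_i$. Then $f(x_k)\ge c_{M+1}$ for every $k$.
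\end{lemma}
\begin{proof}
By \eqref{eq:cond}, $A_i(x^*)\le0$ and $B_i(x^*)\le0$. As $F\ge0$, we get $f(x^*)=f^*=0$. Summing \eqref{eq:c} gives
\begin{equation}\label{eq:sum}
c_l+\tfrac\nu2\|x^*_{<l}-x^*_{<i}\|^2\le c_i-4n_i\sigma_i^2\qquad(i<l\le M+1),
\end{equation}
where $x^*_{<M+1}=x^*$. The case $i=1$ shows that $f(0)\le F(0)\le c_1$.

We prove by induction that the gradients in $W_1,\dots,W_i$ lie in $E_i$. Assume this for $i-1$. Write $n=n_i$ and $\sigma=\sigma_i$, and define the increasing family of convex cones
\[
C_t=\{x\in E_i:\ u_i\ge0,\ \ 0\le v_i\le tu_i/n\},\qquad 0\le t\le n.
\]
We claim that if $k$ is the $t$-th time of $W_i$, then $x_k\in C_{t-1}$ and $Tx_k\in C_t$. Suppose this holds at the earlier times of $W_i$. Since $E_{i-1}\subset C_0$, Lemma~\ref{lem:positive} gives $x_k\in C_{t-1}$.

\emph{Step 1: the truncated problem.} Let $F_i=\max_{l\le i}\max(A_l,B_l)$ and $p=\prox_{F_i}(x_k)$. Then $x_k-p$ is a convex combination of the gradients of the pieces of $F_i$ that are active at $p$. Hence $p\in E_i$. Let $(u,v)$ and $(u',v')$ be the $i$-th pairs of $x_k$ and $p$. If $a,b\in[0,1]$ are the weights of $A_i,B_i$, then
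\[
(1+\nu)u'=u+(a-b)\sigma,\qquad (1+\nu)v'=v+b\sigma .
\]
In particular $v'\ge0$. If $b=0$, then $p\in C_{t-1}\subset C_t$. If $b>0$, then $B_i(p)\ge A_i(p)$, which reads $2u'\ge4n\sigma+v'$. So $u'\ge2n\sigma$. Using $v\le\frac{t-1}{n}u$ and $u\le(1+\nu)u'+\sigma$, we obtain
\[
v'\le\tfrac{t-1}{n}u'+2\sigma\le\tfrac tn u'.
\]
In both cases $p\in C_t$. Therefore $0\le v'\le u'$, and
\begin{equation}\label{eq:floor}
F_i(p)\ge B_i(p)\ge\tfrac\nu2\|p-x^*_{<i}\|^2+c_i-4n\sigma^2 .
\end{equation}

\emph{Step 2: the other pieces do not matter.} Since $p\in E_i$ and $c_{M+1}\ge0$, each piece of $F$ that is absent from $F_i$ is at most $\frac\nu2\|p-x^*_{<l}\|^2+c_l$ at $p$, for some $i<l\le M+1$. Moreover,
\[
\langle p-x^*_{<i},\,x^*_{<l}-x^*_{<i}\rangle=r_i(u'+2v')\ge0 .
\]
Thus $\|p-x^*_{<l}\|^2\le\|p-x^*_{<i}\|^2+\|x^*_{<l}-x^*_{<i}\|^2$. By \eqref{eq:sum} and \eqref{eq:floor}, $F(p)=F_i(p)$. As $F\ge F_i$ everywhere, $p=\prox_F(x_k)=Tx_k$.

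This proves the claim, and $\nabla f(x_k)=x_k-p\in E_i$ closes the induction. Finally, \eqref{eq:floor} gives $f(x_k)\ge F(p)\ge c_{i+1}\ge c_{M+1}$.
\end{proof}

\subsection{A method with prescribed disconjugate windows}\label{sec:method}
We run gradient descent inside each window and apply Nesterov's extrapolation between windows. The analysis is the standard one for accelerated proximal methods \cite{Gul92,BT09,LMH15}, and we include it for completeness.

Let $f$ be $1$-smooth and $\mu$-strongly convex, with $0\le\mu<1$. For all $y$ and $q$,
\[
f(Ty)\le f(y)-\tfrac12\|\nabla f(y)\|^2\le f(q)+\tfrac{1-\mu}2\|y-q\|^2-\tfrac12\|Ty-q\|^2 .
\]
Apply this along $n$ steps and sum with weights $(1-\mu)^{n-1},\dots,1$. Since the values decrease, we get
\begin{equation}\label{eq:block}
\eta\,\big(f(T^ny)-f(q)\big)\le\tfrac{1-\eta\mu}{2}\|y-q\|^2-\tfrac12\|T^ny-q\|^2,\qquad \eta=\sum_{t=0}^{n-1}(1-\mu)^t .
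\end{equation}
The state of the method is $(x,z,\gamma)$, with $\gamma>0$. For a window of length $n$, let $\tau\in(0,1)$ solve $\tau^2/\eta=(1-\tau)\gamma+\tau\mu$, and set
\begin{equation}\label{eq:method}
\bar z=\frac{\gamma z+\tau\mu x}{\gamma+\tau\mu},\qquad
x^+=T^n\big((1-\tau)x+\tau\bar z\big),\qquad
z^+=x+\frac{x^+-x}{\tau},\qquad \gamma^+=\frac{\tau^2}{\eta}.
\end{equation}
The output is the last $x$. This is a fixed-step method. A Jacobi field issued inside a window equals $1$ at the next time and $0$ in the rest of the window, so each window is disconjugate.

\begin{lemma}\label{lem:method}
Under \eqref{eq:method}, the quantity $\Phi=f(x)-f^*+\frac\gamma2\|z-x^*\|^2$ satisfies $\Phi^+\le(1-\tau)\Phi$.
\end{lemma}
\begin{proof}
Use \eqref{eq:block} with $y=(1-\tau)x+\tau\bar z$ and $q=(1-\tau)x+\tau x^*$. Then $y-q=\tau(\bar z-x^*)$ and $x^+-q=\tau(z^+-x^*)$. Also $(1-\eta\mu)\tau^2/\eta=(1-\tau)(\gamma+\tau\mu)$. Bounding $f(q)$ by strong convexity gives
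\[
\Phi^+\le(1-\tau)\Big(f(x)-f^*-\tfrac{\tau\mu}2\|x-x^*\|^2+\tfrac{\gamma+\tau\mu}2\|\bar z-x^*\|^2\Big).
\]
Convexity of the squared norm, applied to $\bar z$, finishes the proof.
\end{proof}

\subsection{The optimal rate for each pattern of conjugate points}\label{sec:law}

\begin{theorem}[Square roots of window lengths add up]\label{thm:main}
Partition the query times $0,\dots,N-1$ into windows of lengths $n_1,\dots,n_M$, and let $S=\sum_i\sqrt{n_i}$.
\begin{enumerate}
\item[(a)] There is $f\in\mathcal F(\beta,R)$ on $\R^{2M+2}$ such that every run on $f$ for which these windows are disconjugate satisfies
\[
\min_{0\le k\le N}f(x_k)-f^*\ge\frac{\beta R^2}{80(S+1)^2}.
\]
\item[(b)] There is a fixed-step method for which these windows are disconjugate and $f(x_N)-f^*\le2\beta R^2/S^2$ for every $f\in\mathcal F(\beta,R)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Add the window $\{N\}$, so that the square roots of the lengths sum to $\bar S=S+1$. Apply Lemma~\ref{lem:hard} to these $M+1$ windows with
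\[
\nu=0,\qquad c_1=2,\qquad \sigma_i^2=\frac1{4\bar S\sqrt{n_i}},\qquad r_i=\frac2{\sigma_i}.
\]
The $c_i$ decrease from $2$ to $1$, so \eqref{eq:cond} holds. The error is at least $1$, and $\|x^*\|^2=5\sum_ir_i^2=80\bar S^2$. Now rescale.

(b) Take $\mu=0$. After the first window, set $x=z=T^{n_1}0$ and $\gamma=1/n_1$. Then $\Phi/\gamma\le R^2/2$ by \eqref{eq:block}. Continue with \eqref{eq:method}. Since $\gamma^+=(1-\tau)\gamma$, Lemma~\ref{lem:method} shows that $\Phi/\gamma$ never increases. In a window of length $n$,
\[
\frac1{\sqrt{\gamma^+}}-\frac1{\sqrt\gamma}=\frac{1-\sqrt{1-\tau}}{\sqrt{\gamma^+}}\ge\frac{\tau}{2\sqrt{\gamma^+}}=\frac{\sqrt n}2 .
\]
Hence $\gamma\le4/S^2$ at the end.
\end{proof}

A single window gives the rate of gradient descent, and $N$ singletons give Nesterov's rate. If only the number of conjugate points is prescribed, one loss defeats all of their possible positions.

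\begin{corollary}[Rate in terms of the number of conjugate points]\label{cor:count}
Let $0\le m<N$. There is $f_{N,m}\in\mathcal F(\beta,R)$ on $\R^{4m+4}$ such that every run on it with $\conj(H)\le m$ satisfies
\[
\min_{0\le k\le N}f_{N,m}(x_k)-f_{N,m}^*\ge\frac{\beta R^2}{640\,N(m+1)} .
\]
Some fixed-step method with $\conj(H)\le m$ has error at most $4\beta R^2/(N(m+1))$ on $\mathcal F(\beta,R)$.
\end{corollary}
\begin{proof}
Let $n=\lceil N/(m+1)\rceil$. Cut the at most $m+1$ disconjugate windows into pieces of length at most $n$. There are fewer than $m+1+N/n\le2m+2$ pieces. Together with $\{N\}$, they fit Lemma~\ref{lem:hard} with $M=2m+2$ and all $n_i=n$. Choose the parameters as in Thm.~\ref{thm:main}(a), with $\bar S=M\sqrt n$. They do not depend on the run, and $\bar S^2\le8N(m+1)$. For the upper bound, use $m+1$ windows of length at least $N/(2m+2)$.
\end{proof}

Consequently, every fixed-step method with error at most $C\beta R^2/N^2$ on $\mathcal F(\beta,R)$ has
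\[
\conj(H)\ge\frac{N}{640C}-1 .
\]
On the ODE clock $t=k/\sqrt\beta$, the mean spacing of its conjugate points is $O(C/\sqrt\beta)$ for large $N$. The time scale found in \cite{ZOD21} for Nesterov's ODE is therefore shared by all accelerated fixed-step methods.

\paragraph{Quadratics cannot detect this.}
Query along gradient descent, and output a signed combination of the gradients. The query times form one disconjugate window. The polynomials $\lambda(1-\lambda)^j$, $j<N$, span all polynomials of degree at most $N$ that vanish at $0$. The output can therefore reproduce Chebyshev's method, with error $O(\beta R^2/N^2)$ on every quadratic in the class. So although conjugate points are defined through a quadratic, their necessity for general methods is a non-quadratic phenomenon.

\section{Analysis of linear-span methods on strongly convex losses}\label{sec:strong}
Under strong convexity, the same sum $S$ controls the exponent of linear convergence.

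\begin{theorem}[Linear rate for each pattern]\label{thm:strong}
Let the windows and $S$ be as in Thm.~\ref{thm:main}, and let $\kappa=\beta/\mu\ge785$.
\begin{enumerate}
\item[(a)] There is a $\beta$-smooth, $\mu$-strongly convex $f$, in dimension at most $2N+2$, such that every run on $f$ for which these windows are disconjugate satisfies
\[
\frac{f(x_N)-f^*}{f(0)-f^*}\ge\exp\Big(-\frac{20(S+1)}{\sqrt{\kappa-1}}-\frac{800N}{\kappa-1}\Big).
\]
\item[(b)] There is a fixed-step method for which these windows are disconjugate and, for every $\beta$-smooth, $\mu$-strongly convex $f$,
\[
f(x_N)-f^*\le2\exp\Big(-\frac{S}{3\sqrt\kappa}-\frac{N}{3\kappa}\Big)\big(f(0)-f^*\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\nu=1/(\kappa-1)$ and $n_*=\lfloor1/(784\nu)\rfloor\ge1$. Cut each window into pieces of length $n_*$ and at most one shorter piece, and add $\{N\}$. Denote the new lengths by $\bar n_i$. Since $n_*\ge1/(1568\nu)$,
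\[
\sum_i\sqrt{\bar n_i}\le S+1+\frac N{\sqrt{n_*}}\le S+1+40N\sqrt\nu .
\]
Apply Lemma~\ref{lem:hard} to the new windows with $c_1=1$, $\sigma_i^2=c_i\sqrt{\nu/\bar n_i}$ and $r_i=2c_i/\sigma_i$. Then \eqref{eq:c} becomes $c_{i+1}=c_i(1-14\sqrt{\nu\bar n_i})$. As $14\sqrt{\nu\bar n_i}\le\frac12$, we have $c_{i+1}\ge c_i\exp(-20\sqrt{\nu\bar n_i})>0$. By \eqref{eq:sum}, $\frac\nu2\|x^*-x^*_{<i}\|^2\le c_i$, so \eqref{eq:cond} holds. The lemma bounds the ratio from below by the last $c_i$.

(b) Start \eqref{eq:method} from $x=z=0$ and $\gamma=\mu$, so that $\Phi\le2(f(0)-f^*)$. Then $\gamma$ stays equal to $\mu$, and $\tau^2=1-(1-\mu)^n$. Hence $1-\tau\le1-\tau^2\le e^{-\mu n}$. If $\mu n\le1$, we also have $\tau^2\ge\mu n/2$. In all cases $-\log(1-\tau)\ge(\sqrt{\mu n}+\mu n)/3$. Multiply the bounds of Lemma~\ref{lem:method} over the windows.
\end{proof}

Among fixed-step methods with $\conj(H)\le m<N$, the optimal exponent is thus of order $\sqrt{N(m+1)/\kappa}+N/\kappa$, up to an additive constant. Reaching the accelerated exponent $N/\sqrt\kappa$ for large $\kappa$ again takes a positive density of conjugate points.

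\section{Analysis of the discrete action}\label{sec:action}
For methods that come from an action, conjugate points are counted by the Morse index. We consider the discrete actions \cite{MW01,BJW18}
\begin{equation}\label{eq:action}
J[x]=\sum_{k=0}^{N-1}\big(K_k(x_k,x_{k+1})-b_kf(x_k)\big),\qquad b_k>0 .
\end{equation}
A \emph{path from rest} has $x_0=0$ and $\partial J/\partial x_k=0$ for $0\le k<N$. The equation for $k=0$ says that the initial momentum vanishes. The \emph{Morse index} of the path is the largest dimension of a space of perturbations, vanishing at $k=0$ and $k=N$, on which the second variation exists and is negative definite. A local minimizer has index zero.

\subsection{Isotropic kinetic energies}
We call the kinetic energy \emph{isotropic} if
\[
K_k(x,y)=\Lambda_k\big(\tfrac12\|x\|^2,\langle x,y\rangle,\tfrac12\|y\|^2\big),\qquad \Lambda_k\in C^1 .
\]
Legendre's condition takes the form $\partial_2\Lambda_k<0$.

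This class contains the Euclidean and relativistic kinetic energies. It also contains the forward-difference discretization $K_k=w_kD_\psi(x+\ell_k(y-x),x)$ of \eqref{eq:bregman}, whenever $\ell_k\ge1$ and $\psi=\varphi(\|x\|^2/2)$ with $\varphi\in C^2$ and $\varphi'>0$. Indeed, with $z=x+\ell_k(y-x)$,
\[
-\partial_2\Lambda_k=w_k\ell_k\big((\ell_k-1)\varphi'(\tfrac12\|z\|^2)+\varphi'(\tfrac12\|x\|^2)\big)>0 .
\]
No scaling condition is placed on the weights.

\begin{theorem}[The speed-up is bounded by the Morse index]\label{thm:morse}
Let $0\le m<N$, and define $f(x,y)=f_{N,m}(x)+\frac\beta2y^2$ on $\R^{4m+5}$, so that $f\in\mathcal F(\beta,R)$. For every action \eqref{eq:action} with isotropic kinetic energy satisfying Legendre's condition, every path from rest with Morse index at most $m$ has
\[
f(x_N)-f^*\ge\frac{\beta R^2}{640\,N(m+1)} .
\]
\end{theorem}
\begin{proof}
Along the path, put $a_k=-\partial_2\Lambda_k>0$ and $d_k=\partial_1\Lambda_k+\partial_3\Lambda_{k-1}$, omitting terms with subscript $-1$. Stationarity reads
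\begin{equation}\label{eq:EL}
a_kx_{k+1}=d_kx_k-a_{k-1}x_{k-1}-b_k\nabla f(x_k).
\end{equation}
Freezing these scalars turns the path into a run with some matrix $H$. In particular, its last coordinate is zero. By Cor.~\ref{cor:count}, it suffices to show that $\conj(H)$ is at most the Morse index. This is a discrete Sturm argument, as in \cite{Har78}.

Perturb the last coordinate of $x_k$ by $\varepsilon\xi_k$, with $\xi_0=\xi_N=0$. The action changes by $\frac{\varepsilon^2}2\xi^\top Q\xi+o(\varepsilon^2)$, where
\[
(Q\xi)_l=(d_l-\beta b_l)\xi_l-a_{l-1}\xi_{l-1}-a_l\xi_{l+1}.
\]
Now let $\xi$ be the Jacobi field issued at $j$. By \eqref{eq:EL}, $\xi_{j+1}=b_j/a_j>0$ and $(Q\xi)_l=0$ for $j<l<N$. Let $k$ be the first time conjugate to $j$, and let $\tilde\xi$ equal $\xi$ on $j<l<k$ and zero elsewhere. Then $(Q\tilde\xi)_l=0$ for $j<l<k-1$, while $(Q\tilde\xi)_{k-1}=a_{k-1}\xi_k<0$. Thus
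\[
\tilde\xi^\top Q\tilde\xi=a_{k-1}\xi_{k-1}\xi_k\le0 .
\]
If $Q$ were positive semidefinite on vectors supported in $(j,k)$, this would force $(Q\tilde\xi)_{k-1}=0$. So some vector supported in $(j,k)$ makes the form negative.

For pairs $j_1<k_1\le j_2<k_2\le\cdots$, the supports of these vectors are disjoint and not adjacent. As $Q$ is tridiagonal, it is negative definite on their span.
\end{proof}

\subsection{The sharp constant for the Euclidean action on quadratics}
We now take $K_k=\frac{a_k}2\|y-x\|^2$, with $a_k>0$. The paths from rest are those of the heavy ball with an arbitrary positive schedule:
\[
a_k(x_{k+1}-x_k)=a_{k-1}(x_k-x_{k-1})-b_k\nabla f(x_k),\qquad a_{-1}=0 .
\]
Consider all weights $(a_k,b_k)$, fixed in advance, whose Morse index on $\beta x^2/2$ is at most $m$. Let $\mathcal E(N,m)$ be the infimum, over these weights, of the worst-case error on the quadratics in $\mathcal F(\beta,R)$.

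\paragraph{Reduction to polynomials.}
Take $\beta=1$. In an eigendirection of curvature $\lambda$, the method multiplies the initial displacement from $x^*$ by a polynomial $p(\lambda)$ of degree $N$, with $p(0)=1$. Its worst-case error is $\frac{R^2}2\max_{[0,1]}\lambda p(\lambda)^2$.

Let $A\succ0$ be the matrix of $\sum_ka_k(\xi_{k+1}-\xi_k)^2$ on $\{\xi_N=0\}$, and let $B=\operatorname{diag}(b_k)$. Then $p(\lambda)=0$ exactly when $A-\lambda B$ is singular, and the kernel is then one-dimensional. So $p$ has $N$ distinct positive roots. The number of roots in $(0,1)$ is the number of negative eigenvalues of $A-B$. Imposing $\xi_0=0$ lowers this number by at most one. Hence the number of roots in $(0,1)$ equals the Morse index or exceeds it by one.

Conversely, given $\rho_1,\dots,\rho_N>0$, take $a_k=t^k$ and $b_k=t^k/\rho_{k+1}$. As $t\to\infty$, $p$ converges to $\prod_i(1-\lambda/\rho_i)$. Roots equal to $1$ can first be moved slightly to the right. So every such product with at most $m$ roots in $(0,1)$ is a limit of admissible polynomials.

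This leaves a Markov-type problem for polynomials with restricted zeros. The order $N(m+1)$ in problems of this kind is classical \cite{Bor85,BE95}, and sharp asymptotics are usually obtained from weighted potential theory \cite{ST97}. We give a direct proof.

\begin{theorem}[Exact relation between index and error]\label{thm:sharp}
As $m\to\infty$, uniformly in $N\ge m$,
\[
\mathcal E(N,m)=(1+o(1))\,\frac{\beta R^2}{8\,m(2N-m)} .
\]
\end{theorem}
\begin{proof}
\emph{Lower bound.} Let $\bar m=\min(m+1,N)$, $s=N-\bar m$ and $n=2N+1$. At least $s$ roots of $p$ lie in $[1,\infty)$. Moving $s$ of them to $1$ does not increase $|p|$ on $[0,1]$. We may therefore assume that
\[
\phi(x):=xp(x^2)=(1-x^2)^sq(x),
\]
where $q$ is real, has degree $n-2s$, and satisfies $q'(0)=1$. Let $\|\phi\|$ be the maximum of $|\phi|$ on $[-1,1]$. Choose $\alpha\in(0,\pi/2]$ with $\cos\alpha=2s/n$, and put
\[
\Omega=n\sin^2\alpha=n-2s\cos\alpha\ge2m+1,\qquad \chi(t)=\cos t+i\cos\alpha\sin t .
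\]
The function $q(\sin\alpha\sin t)\chi(t)^{2s}$ is a trigonometric polynomial of degree at most $n$. For real $t$ its modulus is $|\phi(\sin\alpha\sin t)|$. By the maximum principle, it is bounded by $\|\phi\|e^{n|\Imag t|}$ for complex $t$.

Since $(\log\chi)''=-\sin^2\alpha/\chi^2$, we have $2s\log\chi(t)=2is\,t\cos\alpha+O(\Omega|t|^2)$ for small $t$, with an absolute constant. Set
\[
\Psi(\zeta)=q\big(\sin\alpha\sin(\zeta/\Omega)\big)\big/\|\phi\| .
\]
It follows that $|\Psi(\zeta)|\le(1+o(1))e^{|\Imag\zeta|}$, uniformly on compact subsets of $\Imag\zeta\le0$. As $\Psi$ is real on the real axis, the same holds in the upper half-plane.

Bernstein's inequality \cite[Ch.~11]{Boa54} states that an entire function bounded by $e^{|\Imag\zeta|}$ has derivative of modulus at most $1$ on the real axis. By Montel's theorem, $|\Psi'(0)|\le1+o(1)$. Since $\Psi'(0)=1/(n\sin\alpha\,\|\phi\|)$, we conclude that
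\[
\|\phi\|^2\ge\frac{1-o(1)}{n^2-4s^2}=\frac{1-o(1)}{4m(2N-m)} .
\]

\emph{Upper bound.} Fix $\delta\in(0,1)$. Let $N'=\lfloor(1-\delta)N\rfloor$ and $m'=\lfloor(1-\delta)m\rfloor-1$. This time put $s=N'-m'\ge1$ and $n=2N'+1$. Let $P_n$ be the Legendre polynomial. Let $\phi$ be the multiple of $(1-x^2)^sP_n^{(2s)}(x)$ with $\phi'(0)=1$. It is odd, with $m'$ zeros in $(0,1)$ and $s$ zeros at $1$.

In the variable $\theta=\operatorname{artanh}x$, the associated Legendre equation reads $\phi_{\theta\theta}+V\phi=0$, where
\[
V=V_0\big(1-x^2/b^2\big),\qquad V_0=n(n+1)-4s^2,\qquad b^2=\frac{V_0}{n(n+1)} .
\]
Since $V$ decreases for $\theta\ge0$, so does $\phi_\theta^2+V\phi^2$, which starts at $1$. This has two consequences. First,
\begin{equation}\label{eq:sonin}
V_0\phi(x)^2\le\frac1{1-x^2/b^2}\qquad(0\le x<b).
\end{equation}
Second, on $[0,b]$ we have $|\phi_\theta|\le1$, and so $|\phi|\le\operatorname{artanh}b\le b/\sqrt{1-b^2}=\sqrt{V_0}/(2s)$. Beyond $b$, the function $\phi^2$ is convex in $\theta$ and tends to zero, so it decreases. With $k=2m'+1$ we have $V_0=k^2+k+2s(2k+1)$. Hence
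\begin{equation}\label{eq:crude}
V_0\phi^2\le\big(V_0/(2s)\big)^2=O(m^4)\qquad\text{on }[0,1].
\end{equation}

Define $p$ by $xp(x^2)=\phi(x)(1-x^2)^{N-N'}$. It has degree $N$, with $m'$ roots in $(0,1)$ and all other roots at $1$. From $V_0\ge kn$ and $n+1\le2N$ we get $Nb^2\ge m'$. Therefore
\[
(1-x^2)^{2(N-N')}\le\exp(-2\delta m'x^2/b^2).
\]
Use \eqref{eq:sonin} where $x^2\le b^2/2$, and \eqref{eq:crude} elsewhere. For all large $m$, this gives $x^2p(x^2)^2\le1/V_0$ on $[0,1]$. Finally,
\[
V_0\ge4m'(2N'-m')=(1-\delta)^2(1+o(1))\,4m(2N-m).
\]
Let $\delta\to0$.
\end{proof}

Without any constraint, the optimal polynomial error is Chebyshev's, $\beta R^2/(2(2N+1)^2)$. An index $m=\vartheta N$ loses the factor $1/(\vartheta(2-\vartheta))$ asymptotically. Attaining Chebyshev's constant thus requires $m=N-o(N)$. In the direction of largest curvature, such a path \emph{maximizes} the action on a space of perturbations of codimension $o(N)$.

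\section{Discussion of the results and open questions}
The results can be summarized as follows.
\begin{enumerate}
\item In the worst case, $n$ steps without a conjugate point are worth about $\sqrt n$ steps of Nesterov's method, whatever the memory and the coefficients. These contributions add across windows.
\item Among linear-span methods, the best speed-up over gradient descent on $\mathcal F(\beta,R)$ is proportional to one plus the number of successive conjugate points.
\item For isotropic discrete actions, least action rules out worst-case acceleration. This confirms the suggestion of \cite{ZOD21} for all such actions at once. Nesterov's rate requires an index of order $N$.
\end{enumerate}

\paragraph{Worst-case nature.}
Thm.~\ref{thm:morse} concerns a particular loss, and its negative directions lie along a coordinate of maximal curvature that the path does not use. It does not exclude fast minimizing paths on individual losses.

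\paragraph{Tightness within variational methods.}
The method of Sec.~\ref{sec:method} is not derived from an action of the form \eqref{eq:action}. Within that class, we have shown the dependence on the index to be sharp only on quadratics. On general convex losses, the heavy ball faces further obstructions \cite{GTD23,MZ26}. The exact dependence of its rate on the index remains open there.

\paragraph{Other actions.}
Thm.~\ref{thm:morse} does not cover anisotropic mirror maps, actions with auxiliary variables, or the higher-order functionals proposed in \cite{ZOD21}. Thm.~\ref{thm:main} does apply to any linear-span method that such an action generates. For those actions, however, the Morse index need not count the sign changes of the Jacobi fields.

\paragraph{Intermediate curvatures.}
One may also define conjugate points through $\lambda x^2/2$, with $\lambda<\beta$. Cor.~\ref{cor:count}, applied to $\lambda$-smooth losses, shows that an accelerated fixed-step method has $\Omega(N\lambda/\beta)-1$ of them. Nesterov's ODE has about $N\sqrt{\lambda/\beta}$. We do not know whether this larger number is necessary.

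\section{Conclusion}
We extended conjugate points from Nesterov's ODE to all linear-span first-order methods, and determined the best worst-case rate that each pattern of them permits. For isotropic discrete actions, the Morse index bounds the attainable speed-up. For the Euclidean action on quadratics, it determines the optimal error asymptotically. The saddle found in \cite{ZOD21} is thus a requirement of acceleration in these classes.

\end{document}
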